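# Optimal Adaptive Attacks and Defenses for Stateless Linear Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random projection to $k$ dimensions estimates the Euclidean norms of exponentially many fixed vectors, but it fails much sooner when queries depend on earlier answers. We determine how much sooner, up to constant factors, in the model of Hardt and Woodruff, where each answer is a fixed randomized function of the current sketch.

For relative error $\varepsilon$, the best sketch survives $\Theta(\varepsilon^4k^2)$ adaptive queries. Hence the $\sqrt T/\varepsilon^2$ rows that privacy-based estimators spend on $T$ queries are necessary, and any substantial saving requires memory of past queries. For a large approximation factor $B$ in ambient dimension $n$, the best sketch survives $\Theta(k^2(B+kB^2/n))$ queries, as long as this number is at most $k^3$. In high dimension the dependence on $B$ is therefore linear.

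Both attacks use a zeroth-order ascent that shortens a vector while preserving the response of an arbitrary estimator. The matching sketches are Gaussian, and their analysis applies the log-Sobolev inequality to adaptively revealed columns.

## 1 Introduction

Linear sketching replaces an input $v\in\mathbb R^n$ by $Av\in\mathbb R^k$ and answers questions about $v$ from this shorter vector. The basic example is norm estimation by random projection [JL84, AMS99]. Often the matrix and the decoder are fixed once and then used as a black box, as with the layers of a trained model. Later inputs may then depend on earlier outputs, and the usual guarantees no longer apply.

Hardt and Woodruff [HW13] showed that this is a real weakness. If a sketch is meant to approximate norms within a factor $B$, then $\mathrm{poly}(k,B)$ adaptive queries force an error. Estimators based on differential privacy survive about $k^2$ queries at constant accuracy [HKM+20, BKM+22], and recent attacks show that this exponent of $k$ is optimal [ACS25, CS26].

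The dependence on the accuracy has remained open. For relative error $\varepsilon$, the privacy-based estimators survive about $\varepsilon^4k^2$ queries. No attack that covers all estimators can match this bound, because there is a sketch that answers about $\varepsilon^{-2}$ adaptive queries with about $\varepsilon^{-2}$ rows [GLL+26]. The model of [HW13], however, is *stateless*: the decoder does not change from one query to the next. For large $B$, we know of no defense in the literature that gains a power of $B$. This leads to the following question:

> *For a given accuracy, how many adaptive queries can a fixed matrix with a fixed decoder withstand?*

**Contributions.** We answer this question up to constant factors.

1. We break every stateless $(1+\varepsilon)$-approximate sketch with $O(\varepsilon^4k^2)$ queries. The attack reads one bit of each answer and assumes nothing about the decoder. In particular, a stateless sketch needs $\Omega(\varepsilon^{-3})$ rows for $\varepsilon^{-2}$ queries, which separates stateless sketches from the sketch of [GLL+26].
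2. We break every stateless $B$-approximate sketch with $O(k^2(B+kB^2/n))$ queries. This is $O(k^2B)$ once $n\ge kB$. Both attacks extend to every norm in sufficiently high dimension.
3. We give stateless sketches that match both bounds, with no logarithmic loss, up to a horizon of order $k^3$. For large $B$, the estimator is a noisy weighted norm of two Gaussian blocks.

### 1.1 Related Work

**Attacks on Linear Sketches.** The attack of [HW13] learns the row space one direction at a time, and it was extended to integer inputs in [GLW+25]. Ahmadian, Cohen and Stemmer [ACS25] use a signed sum of Gaussian probes to defeat the estimator that is optimal for their query distribution. The closest work is by Cohen and Stemmer [CS26]. For $\varepsilon\le1$, they give an attack of size quadratic in $k$ against responders that may change their rule after every query. We attack a smaller class of responders and obtain a dependence on $\varepsilon$ that is impossible for the larger class. The monograph [WZ26] surveys the area.

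**Robust Estimators.** Private aggregation of independent sketches is due to [HKM+20]; see also [BKM+22] and the subsampling approach of [Bla23]. The sketch of [GLL+26] relies on an improved mechanism for adaptive statistical queries. Our analysis follows the information-theoretic approach to adaptive data analysis [RZ16]. It uses the known principle that a log-Sobolev inequality turns Fisher information into a bound on mutual information (see [ALPC19]). Our two-block sketch exposes its second block mainly near the kernel of the first. Rajaraman and Han [RH26] use a similar hidden region, and Fisher information, in lower bounds for bandit convex optimization.

**Zeroth-order Ascent.** One-point gradient estimates go back to [FKM05]. On a quadratic objective they implement a noisy power method [HP14], which finds a leading eigenvector from a number of noisy evaluations that is nearly quadratic in the dimension [HHK+21]. Our update is of this type, but the objective is an arbitrary bounded function. We track the probability of a target answer under the remaining randomness, a potential also used in computational concentration of measure [EMM20].

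## 2 Preliminaries

### 2.1 Setup: Stateless Linear Sketches

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The symbols $g,g',g_t$ denote independent samples from $\mathcal N(0,I_n)$. The letters $c,C$ and the notation $O,\Omega,\Theta$ refer to universal constants, and $C_0$ is a fixed, sufficiently large universal constant. A tilde hides logarithmic factors.

**Definition 2.1 (Stateless sketch).** A stateless sketch with $k$ rows is a random pair $(A,\Psi)$, drawn once. Here $A\in\mathbb R^{k\times n}$, and $\Psi$ is a Markov kernel from $\mathbb R^k$ to $\mathbb R$ that may depend on $A$. The answer to a query $v$ is a fresh sample from $\Psi(Av)$. It is *$B$-correct* if it lies in $[\|v\|,B\|v\|]$.

This is the model of [HW13], including its randomized version. An adversary chooses each query from the earlier answers and its own coins.

**Definition 2.2 (Lifetime).** $\mathcal T(k,n,B)$ is the largest $T$ for which some stateless sketch has the following property: against every adversary, with probability at least $2/3$, the first $T$ answers are all $B$-correct.

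**The smoothed response.** Our attacks keep only a sign $f$ from each answer, with $f=+1$ if the answer exceeds $B\sqrt n$ and $f=-1$ otherwise. We say that a *mistake* occurs on $v$ if

$$f=+1\ \text{ and }\ \|v\|\le\sqrt n,\qquad\text{or}\qquad f=-1\ \text{ and }\ \|v\|>B\sqrt n .$$

In either case the answer is not $B$-correct.

When analyzing an attack we fix $(A,\Psi)$. Let $P$ be the orthogonal projection onto the row space of $A$, and define

$$F(v)=\mathbb E[f\mid \text{the query is }v],\qquad H(x,s)=\mathbb E\,F(x+sg).$$

Both functions take values in $[-1,1]$. They satisfy $F(v)=F(Pv)$ and $H(x,s)=H(Px,s)$. The attacker knows none of $P,F,H$.

### 2.2 Warm-up: Bounds from Existing Techniques

The standard defense splits the rows into $\tilde\Theta(\varepsilon^2k)$ independent $(1+\varepsilon)$-approximate sketches and releases a private median of their estimates. It is stateless and survives $\tilde\Omega(\varepsilon^4k^2)$ queries [HKM+20, BKM+22]. There are at most $k$ copies however large $B$ is, so this argument gives about $k^2$ queries even for coarse approximation.

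In the other direction, the signed-sum attack of [ACS25] biases the optimal estimator by a factor $\gamma$ using $\tilde O(\gamma^2k^2)$ queries at constant accuracy. This suggests a cost of $k^2B^2$ for defeating a $B$-approximation. We will see that in high dimension the cost is only $k^2B$.

## 3 Main Results

| Number of queries | $B=1+\varepsilon\le2$ | $B>2$ |
|---|---|---|
| Attack [HW13] | $\mathrm{poly}(k)$ | $\mathrm{poly}(k,B)$ |
| Attack [CS26], also against stateful responders | quadratic in $k$ | – |
| Defense [HKM+20, BKM+22] | $\tilde\Omega(\varepsilon^4k^2)$ | $\tilde\Omega(k^2)$ |
| **Our attacks** | $O(\varepsilon^4k^2)$ | $O(k^2(B+kB^2/n))$ |
| **Our defenses** | $\Omega(\varepsilon^4k^2)$ | $\Omega(k^2\min\{B+kB^2/n,\ k\})$ |

*Table 1: Earlier bounds and our bounds for stateless sketches.*

Define

$$\Lambda=\begin{cases}(B-1)^4,&1<B\le2,\\ B+kB^2/n,&B>2.\end{cases}$$

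**Theorem 3.1 (Lifetime of stateless sketches).** *Suppose $k\ge C_0$, $n\ge C_0k$, $B\ge1+C_0/\sqrt k$ and $\Lambda\le k$. Then*

$$\mathcal T(k,n,B)=\Theta(k^2\Lambda).$$

The upper bound follows from Theorems 3.4 and 3.7, and the lower bound from Theorems 3.9 and 3.10. For $2<B<32$ we have $\Lambda=\Theta(1)$, and the lower bound is Theorem 3.9 with $\varepsilon=1$.

### 3.1 Attack for Small Relative Error

**Algorithm.** The attacker holds a Gaussian distribution $\mathcal N(x,s^2I)$ on which the sketch often answers $+1$. It wants to shorten the samples while keeping that answer. It freezes part of the noise into a vector $z$ and then removes a fraction of $z$ in small steps. After each removal, it makes one query and takes a signed step along the probe. The variance of that step is deducted from the remaining noise.

---

**Algorithm 1.** $\mathrm{Shrink}(x,\rho;\theta,\nu,\ell)$

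**Input:** center $x$, radius $\rho>0$, fraction $\theta\in[k^{-1/2},1]$, variance budget $\nu\in(0,\rho^2/4]$, tolerance $\ell\in(0,1]$.

1. Set $N=\lceil4\theta^4\rho^2k^2/(\nu\ell^2)\rceil$ and $\eta=\sqrt{\nu/N}$.
2. Draw $z\sim\mathcal N(0,\rho^2I/2)$. Set $x_0=x+z$ and $s_0^2=\rho^2/2$.
3. For $t=1,\dots,N$:
   - Set $y_t=x_{t-1}-\theta z/N$.
   - Query $y_t+s_{t-1}g_t$ and obtain the sign $f_t$.
   - Set $x_t=y_t+\eta f_tg_t$ and $s_t^2=s_{t-1}^2-\eta^2$.

**Output:** $(x_N,s_N)$.

---

The analysis rests on the following inequality, which needs no regularity of $F$.

**Lemma 3.2 (One signed step).** *Let $0<\eta<s$. Let $f$ be the sign returned on the query $y+sg$, and let $m=\mathbb E[fg]$. Then $m=s\nabla H(y,s)$, and*

$$\mathbb E\,H\big(y+\eta fg,\sqrt{s^2-\eta^2}\big)\ \ge\ H(y,s)+\frac\eta s\|m\|^2 .$$

*Proof.* Put $\varphi(w)=F(y+sw)$ and $\alpha=\eta/s$. Then $\mathbb E[f\mid g]=\varphi(g)$, so $m=\mathbb E[\varphi(g)g]=s\nabla H(y,s)$ by Fact A.2.

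Let $\varphi=\sum_j\varphi_j$ be the Hermite decomposition. By Fact A.1,

$$H\big(y+\eta w,\sqrt{s^2-\eta^2}\big)=\mathbb E\,\varphi\big(\alpha w+\sqrt{1-\alpha^2}\,g'\big)=\sum_j\alpha^j\varphi_j(w).$$

At $w=fg$, the terms of even degree equal $\alpha^j\varphi_j(g)$. Their expectations sum to $\mathbb E\varphi(g)=H(y,s)$.

A term of odd degree equals $f\alpha^j\varphi_j(g)$. Its expectation is $\alpha^j\mathbb E[\varphi(g)\varphi_j(g)]=\alpha^j\mathbb E\varphi_j(g)^2\ge0$. For $j=1$ this is $\alpha\|m\|^2$. ∎

In Algorithm 1, let $\mathcal F_t$ be generated by $z$ and the first $t$ steps. Write

$$m_t=\mathbb E[f_tg_t\mid\mathcal F_{t-1}],\qquad\Delta=\eta\sum_{t=1}^N\|m_t\| .$$

**Lemma 3.3 (Shrinking preserves the response).** *For every input of Algorithm 1, we have $Pm_t=m_t$ for all $t$, and*

$$\mathbb E\,H(x_N,s_N)\ge H(x,\rho)-\ell,\qquad\mathbb E\Delta^2\le18\,\theta^2\rho^2k/\ell .$$

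Thus the correction that preserves the response has squared length proportional to $k$, whereas the removed vector has squared length proportional to $n$. When $n$ is much larger than $k$, the samples become shorter.

**Theorem 3.4 (Attack for small error).** *Let $n\ge C_0k$, $k^{-1/2}\le\varepsilon\le1$ and $0<\delta\le1/2$. There is an attack with $O(\varepsilon^4k^2\log(1/\delta))$ queries that, for every $(A,\Psi)$, obtains an answer that is not $(1+\varepsilon)$-correct with probability at least $1-\delta$.*

Lemma 3.3 and Theorem 3.4 are proved in Appendix B.

**Remark 3.5 (Where the fourth power comes from).** Take $\rho$ and $\nu$ of constant order, and $\theta$ of order $\varepsilon$. Removing $\theta z$ moves $Px$ by about $\varepsilon\sqrt k$, which lowers $H$ by at most about $\varepsilon\sqrt k\,\|\nabla H\|$. The signed steps raise $H$ by about $\sqrt N\,\|\nabla H\|^2$. Whatever the size of the gradient, the net loss is $O(\varepsilon^2k/\sqrt N)$.

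**Remark 3.6 (Where statelessness is used).** In Lemma 3.2, the function that produces the current sign also defines the potential. This is why the odd terms are squares. A responder with memory can change that function between queries.

### 3.2 Attack for Large Approximation Factors

Choose a radius $r$ between $1$ and $B$, and consider the response to the noise $rg$.

- If it is usually $+1$, repeated calls to Algorithm 1 produce a short vector with the same response. This costs $O(k^2r^2)$ queries and requires $n\ge C_0kr^2$.
- If it is usually $-1$, the attacker uses that noise to push a long vector toward the kernel. This costs $O(k^2B^2/r^2)$ queries. The update iterates the signed-sum step of [ACS25].

The two costs agree at $r=\sqrt B$. The attacker runs both procedures, so it does not need to know which case holds.

---

**Algorithm 2.** Two-sided attack

**Initialization:** $r=\min\{\sqrt B,\sqrt{n/(C_0k)}\}$.

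**Ascent:**

1. Start from $(x^{(0)},\rho_0)=(0,r)$.
2. For $j=0,1,\dots$, while $\rho_j>1/10$, set $w_j=10^{-3}\sqrt{\rho_j/r}$ and
$$(x^{(j+1)},\rho_{j+1})=\mathrm{Shrink}(x^{(j)},\rho_j;1,w_j,w_j).$$
3. With $J$ the final index, query $v^+=x^{(J)}+\rho_Jg$.

**Descent:**

4. Draw $u_0\sim\mathcal N(0,I)$ and set $N=\lceil16k^2B^2/r^2\rceil$.
5. For $t=1,\dots,N$, draw $a_t$ uniformly from $[0,2B]$, query $a_tu_{t-1}+rg_t$, and set $u_t=u_{t-1}-f_tg_t/\sqrt N$.
6. Draw $\tau$ uniformly from $\{0,\dots,N-1\}$ and query $v^-=2Bu_\tau+rg'$.

---

**Theorem 3.7 (Attack for large factors).** *Let $n\ge C_0k$, $B\ge2$ and $0<\delta\le1/2$. There is an attack with $O(k^2(B+kB^2/n)\log(1/\delta))$ queries that, for every $(A,\Psi)$, obtains an answer that is not $B$-correct with probability at least $1-\delta$.*

The proof is in Appendix B.3.

**Corollary 3.8 (Other norms).** *Let $X$ be a normed space whose dimension is sufficiently large in terms of $k$ and the accuracy. With probability $0.9$, a stateless $k$-row sketch for $\|\cdot\|_X$ can be forced to err using $O(\varepsilon^4k^2)$ queries if $B=1+\varepsilon$ with $k^{-1/2}\le\varepsilon\le1$, and using $O(k^2B)$ queries if $B\ge2$.*

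*Proof.* Let $n'=\lceil C_0kB\rceil$ and $\beta=\min\{B,2\}$. Dvoretzky's theorem [Dvo61] states that, if $\dim X$ is large enough in terms of $n'$ and $\beta$, there is a linear map $E:\mathbb R^{n'}\to X$ with $\|v\|\le\|Ev\|_X\le\beta\|v\|$. A $B$-correct answer for $Ev$ is then $\beta B$-correct for $v$. Apply Theorem 3.4 or Theorem 3.7 to $(AE,\Psi)$, using $(1+\varepsilon)^2\le1+3\varepsilon$. ∎

### 3.3 Matching Sketches

Our estimators use multiplicative noise $e^\xi$, where $\xi$ has density

$$q_h(x)=h^{-1}\cos^2\!\big(\pi x/(2h)\big),\qquad|x|\le h .$$

This density has bounded support and Fisher information $\int (q_h')^2/q_h=\pi^2/h^2$. Bounded support avoids a union bound over the queries.

---

**Algorithm 3.** Stateless Gaussian sketches

**One block**, for $B=1+\varepsilon\le2$:

- Draw $A\in\mathbb R^{k\times n}$ with independent $\mathcal N(0,1/k)$ entries. Set $h=\frac14\log(1+\varepsilon)$.
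- On query $v$, draw $\xi\sim q_h$ and return $e^{2h+\xi}\|Av\|$.

**Two blocks**, for $B\ge32$:

- Let $\kappa=\lfloor k/2\rfloor$. Draw $A_0,A_1\in\mathbb R^{\kappa\times n}$ with independent $\mathcal N(0,1/\kappa)$ entries.
- Set $b=\max\{\sqrt{B/32},\ (B/64)\sqrt{k/n}\}$.
- On query $v$, draw $\xi\sim q_{\log2}$ and return $4b\,e^\xi W(v)$, where
$$W(v)=\big(\|A_0v\|^2+b^{-2}\|A_1v\|^2\big)^{1/2}.$$

---

**Theorem 3.9 (One block).** *Let $0<\varepsilon\le1$. Against any adversary, the probability that one of the first $T$ answers is not $(1+\varepsilon)$-correct is at most*

$$C\left(\frac T{\varepsilon^4k^2}+\frac1{\varepsilon^2k}\right).$$

**Theorem 3.10 (Two blocks).** *Let $n\ge k\ge2$ and $B\ge32$. Against any adversary, the probability that one of the first $T$ answers is not $B$-correct is at most*

$$C\left(\frac T{k^2\min\{\Lambda,k\}}+\frac1k\right).$$

#### 3.3.1 Proof Sketch of Theorem 3.10

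About $k^2$ queries suffice to find a vector near the kernel of $A_0$, so the adversary will find many such vectors. The analysis concedes them. Whenever a query is surprisingly close to the kernel in a new direction, we reveal both blocks in that direction. The next lemma shows that the revealed columns remain close to Gaussian.

Let $\gamma_{\kappa,m}$ be the law of a $\kappa\times m$ matrix with independent $\mathcal N(0,1/\kappa)$ entries.

**Lemma 3.11 (Adaptively revealed columns).** *Let $G\sim\gamma_{\kappa,n}$. An observer starts with side information independent of $G$. She makes a bounded number of moves, each determined by what she knows so far. There are two kinds of move.*

- ***Measure:*** *choose a $C^1$ function $\phi:\mathbb R^{\kappa\times n}\to\mathbb R$ with $\|\nabla\phi\|_F\le L$ everywhere, and learn $\phi(G)+\xi$ for a fresh $\xi\sim q_h$.*
- ***Reveal:*** *choose a unit vector $u$ orthogonal to all previously revealed vectors, and learn $Gu$.*

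*If she makes at most $T$ measurements and exactly $m$ reveals $u_1,\dots,u_m$, then*

$$\mathrm{KL}\big(\mathrm{law}[Gu_1,\dots,Gu_m]\ \big\|\ \gamma_{\kappa,m}\big)\le\frac{\pi^2L^2T}{2\kappa h^2}.$$

Once the surprising directions are revealed, each answer is a measurement with $L=O(1)$ for $A_0$ and $L=O(1/b)$ for $A_1$. The two divergences are therefore $O(T/k)$ and $O(T/(kb^2))$. The sketch can fail in three ways, and each is a rare event for Gaussian columns.

| Failure | Gaussian probability | Queries needed |
|---|---|---|
| $\Omega(k)$ surprises | $e^{-\Omega(k^2)}$ | $\Omega(k^3)$ |
| $A_1$ shrinks a query by half | $e^{-\Omega(k)}$ | $\Omega(k^2b^2)$ |
| A block stretches a query by $\Omega(b)$ | $e^{-\Omega(kb^2)}$ | $\Omega(k^2b^2)$ |

The full proofs are in Appendix C.

## 4 Conclusion

We determined the number of adaptive norm queries that a stateless linear sketch can answer. It is of order $\varepsilon^4k^2$ for small relative error, and of order $k^2(B+kB^2/n)$ for large approximation factors. Noisy Gaussian sketches are optimal in both regimes.

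The results have three limitations. The bounds match only up to $\Theta(k^3)$ queries, which is the longest horizon that our defense covers. The attacks require $n\ge C_0k$. They also use real-valued queries, and it would be useful to know whether the lifting method of [GLW+25] can preserve their query counts. A further question is how much memory a decoder needs in order to survive substantially more than $\varepsilon^4k^2$ queries.

## A Additional Preliminaries

**Fact A.1 (Hermite decomposition; [O'D14, Chapter 11]).** Every function $\varphi$ with $\mathbb E\varphi(g)^2<\infty$ is an orthogonal sum $\sum_{j\ge0}\varphi_j$ with

$$\varphi_0=\mathbb E\varphi(g),\qquad\varphi_1(w)=\langle\mathbb E[\varphi(g)g],w\rangle,\qquad\varphi_j(-w)=(-1)^j\varphi_j(w).$$

For $0\le\alpha\le1$, the identity $\mathbb E\varphi(\alpha w+\sqrt{1-\alpha^2}g)=\sum_j\alpha^j\varphi_j(w)$ holds in Gaussian $L^2$.

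**Fact A.2 (Derivatives of the smoothed response).** For $s>0$, differentiating the Gaussian density gives

$$\nabla H(x,s)=s^{-1}\mathbb E[F(x+sg)g],\qquad\nabla^2H(x,s)=s^{-2}\mathbb E[F(x+sg)(gg^\top-I)].$$

In particular $\|\nabla^2H\|\le2/s^2$. Since $H(x,s)=H(Px,s)$, we also have $P\nabla H=\nabla H$.

**Fact A.3 (Log-Sobolev inequality; [Gro75]).** Suppose $\mu$ has density $p$ with respect to $\mathcal N(0,I/\kappa)$, and $\sqrt p$ is Lipschitz. Then

$$\mathrm{KL}\big(\mu\,\|\,\mathcal N(0,I/\kappa)\big)\le\frac1{2\kappa}\mathbb E_\mu\|\nabla\log p\|^2 .$$

**Fact A.4 (Change of measure).** If $\gamma(E)\le e^{-a}$ with $a>0$, then $\mu(E)\le(\mathrm{KL}(\mu\|\gamma)+\log2)/a$. This follows from data processing applied to the indicator of $E$.

**Fact A.5 (Gaussian tails).** Let $Y\sim\gamma_{\kappa,m}$ and $t>0$. By [DS01], the event $\|Y\|\ge1+\sqrt{m/\kappa}+t$ has probability at most $e^{-\kappa t^2/2}$. If $m\le\kappa$, the same bound holds for the event $\sigma_{\min}(Y)\le1-\sqrt{m/\kappa}-t$. We also use the standard bounds

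$$\Pr[\chi_D^2\le D/2]\le e^{-D/16},\qquad\Pr\big[|\chi_D^2/D-1|\ge t\big]\le2e^{-Dt^2/8}\quad(0<t<1).$$

## B Omitted Proofs for the Attacks

Since $f_t^2=1$, the vectors $f_tg_t-m_t$ in Algorithm 1 are martingale differences with

$$\mathrm{Cov}(f_tg_t-m_t\mid\mathcal F_{t-1})=I-m_tm_t^\top\preceq I.\tag{1}$$

### B.1 Proof of Lemma 3.3

The number rounded up in the definition of $N$ is at least $16$. Since $\eta N=\sqrt{\nu N}$, this gives

$$2\theta^2\rho k/\ell\le\eta N\le3\theta^2\rho k/\ell.\tag{2}$$

We also have $\eta<\rho/2\le s_t\le\rho$ for all $t$.

Fix $t$, and put $s=s_{t-1}$ and $d=\theta Pz/N$. By Lemma 3.2, $m_t=s\nabla H(y_t,s)$, so $Pm_t=m_t$. Since $H(x_{t-1},s)=H(y_t+d,s)$, Taylor's theorem and Fact A.2 give

$$H(x_{t-1},s)\le H(y_t,s)+\frac{\|m_t\|\|d\|}s+\frac{\|d\|^2}{s^2}.$$

Combine this with Lemma 3.2 and the inequality $\|m_t\|\|d\|\le\frac\eta2\|m_t\|^2+\frac1{2\eta}\|d\|^2$:

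$$\begin{aligned}\mathbb E[H(x_t,s_t)\mid\mathcal F_{t-1}]-H(x_{t-1},s_{t-1})
&\ge\frac\eta{2s}\|m_t\|^2-\frac{\|d\|^2}{2\eta s}-\frac{\|d\|^2}{s^2}\\
&\ge\frac\eta{2\rho}\|m_t\|^2-\frac{3\|d\|^2}{\eta\rho}.\end{aligned}$$

Independent Gaussian variances add, so $\mathbb EH(x_0,s_0)=H(x,\rho)$. Also $\mathbb E\|d\|^2\le\theta^2\rho^2k/(2N^2)$. Summing over $t$ gives

$$\mathbb EH(x_N,s_N)-H(x,\rho)\ge\frac\eta{2\rho}\sum_t\mathbb E\|m_t\|^2-\frac{3\theta^2\rho k}{2\eta N}.$$

By (2), the subtracted term is at most $\ell$. This proves the first inequality.

The left side is at most $2$, and $\ell\le1$, so $\sum_t\mathbb E\|m_t\|^2\le6\rho/\eta$. By Cauchy–Schwarz and (2),

$$\mathbb E\Delta^2\le\eta^2N\sum_t\mathbb E\|m_t\|^2\le6\rho\eta N\le18\theta^2\rho^2k/\ell.\qquad∎$$

### B.2 Proof of Theorem 3.4

If $\varepsilon>1/12$, apply Theorem 3.7 with $B=2$; its proof does not use the present theorem. Assume from now on that $\varepsilon\le1/12$.

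Set $\rho=1+2\varepsilon$, $\theta=12\varepsilon$, $\nu=\rho^2/4$ and $\ell=1/10$. One trial consists of three steps:

1. Query $\rho g$.
2. Run $\mathrm{Shrink}(0,\rho;\theta,\nu,\ell)$.
3. Query $v=x_N+s_Ng'$.

A trial uses $O(\varepsilon^4k^2)$ queries. We show that it causes a mistake with probability at least $0.4$. For fixed $(A,\Psi)$ the trials are independent, so $O(\log(1/\delta))$ trials suffice.

**Case 1: $H(0,\rho)<0$.** The first query receives $-1$ with probability at least $1/2$. Since $\varepsilon^2n\ge C_0$, Fact A.5 shows that its norm exceeds $(1+\varepsilon)\sqrt n$ with probability at least $0.99$. A mistake therefore occurs with probability at least $0.49$.

**Case 2: $H(0,\rho)\ge0$.** By Lemma 3.3, the query $v$ receives $+1$ with probability at least $0.45$. It remains to show that $\|v\|^2\le n$ with probability at least $0.99$.

We may draw $g'$ at the start and include it in $\mathcal F_0$. Define

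$$X_0=(1-\theta)z+s_Ng',\qquad X_t=X_{t-1}+\eta f_tg_t,$$

so that $X_N=v$. Here $X_0\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=(1-\theta)^2\rho^2/2+\rho^2/4$. Hence

$$\sigma^2+\nu=\rho^2\,\frac{1+(1-\theta)^2}2\le(1+5\varepsilon)(1-6\varepsilon)\le1-\varepsilon.$$

The vector $X_t$ is the sum of $X_0$, a martingale, and a drift of length at most $\Delta$. Lemma 3.3 gives $\mathbb E\Delta^2=O(\varepsilon^2k)$. Together with (1) and Doob's inequality, this yields

$$\mathbb E\max_t\|PX_t\|^2=O(k),\qquad\max_t\mathbb E\|X_t\|^2=O(n).$$

Now expand

$$\|v\|^2=\Big(\|X_0\|^2+\eta^2\sum_t\|g_t\|^2\Big)+2\eta\sum_t\langle X_{t-1},f_tg_t-m_t\rangle+2\eta\sum_t\langle PX_{t-1},m_t\rangle .$$

We bound the three terms separately.

- The first has mean $(\sigma^2+\nu)n\le(1-\varepsilon)n$ and variance $O(n)$.
- The second is a sum of martingale differences. By (1), its variance is at most $4\eta^2\sum_t\mathbb E\|X_{t-1}\|^2=O(n)$.
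- The third is at most $2\Delta\max_t\|PX_t\|$ in absolute value. By Cauchy–Schwarz, this has expectation $O(\varepsilon k)$.

Thus $\mathbb E\big(\|v\|^2-(1-\varepsilon)n\big)_+=O(\sqrt n+\varepsilon k)$. By Markov's inequality,

$$\Pr[\|v\|^2>n]=O\!\left(\frac1{\varepsilon\sqrt n}+\frac kn\right),$$

which is at most $0.01$ when $C_0$ is large. ∎

### B.3 Proof of Theorem 3.7

We show that one run of Algorithm 2 causes a mistake with probability at least $1/5$. Independent repetition then proves the theorem. Note that $r\ge1$ and $kr^2\le n/C_0$.

**Number of queries.** In every call to Shrink we have $\rho_j>1/10$. Therefore $w_j\le10^{-3}\le\rho_j^2/4$, and the call is valid. The radii are deterministic and satisfy $\rho_{j+1}\le\rho_j/\sqrt2$. Consequently

$$\sum_j\sqrt{\rho_j/r}\le\frac1{1-2^{-1/4}}<7,\qquad\sum_jw_j<0.007.$$

Call $j$ makes $O(\rho_j^2k^2/w_j^3)=O(k^2r^2\sqrt{\rho_j/r})$ queries. The whole run therefore makes

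$$O(k^2r^2+k^2B^2/r^2)=O\big(k^2(B+kB^2/n)\big)$$

queries.

**Case 1: $H(0,r)\ge0$.** Apply Lemma 3.3 to each call, conditionally on the earlier calls. This gives $\mathbb EH(x^{(J)},\rho_J)\ge-0.007$. Hence $v^+$ receives $+1$ with probability at least $0.49$.

Since $\theta=1$, every frozen vector is removed completely, and $x^{(J)}$ is the sum of all the signed steps. Write $x^{(J)}=M+D$, where $M$ is the martingale part and $D$ is the drift. By (1),

$$\mathbb E\|M+\rho_Jg\|^2\le n\Big(\sum_jw_j+\rho_J^2\Big)\le0.017\,n .$$

By Lemma 3.3 and the triangle inequality in $L^2$,

$$(\mathbb E\|D\|^2)^{1/2}\le\sum_j\rho_j\sqrt{18k/w_j}=O(r\sqrt k)\sum_j(\rho_j/r)^{3/4}=O(r\sqrt k).$$

Thus $\mathbb E\|v^+\|^2\le0.034\,n+O(kr^2)\le n/20$ when $C_0$ is large. By Markov's inequality, $\|v^+\|\le\sqrt n$ with probability at least $0.95$. A mistake occurs with probability at least $0.44$.

**Case 2: $H(0,r)<0$.** Condition on $u=u_{t-1}$. By Fact A.2,

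$$\mathbb E[f_t\langle g_t,Pu\rangle\mid u,\ a_t=a]=r\langle\nabla H(au,r),u\rangle=r\,\frac{d}{da}H(au,r).$$

Averaging over $a\in[0,2B]$ gives

$$\mathbb E[f_t\langle g_t,Pu\rangle\mid u]=\frac r{2B}\big(H(2Bu,r)-H(0,r)\big)\ge\frac r{2B}H(2Bu,r).$$

Expanding $\|Pu_t\|^2$, we obtain

$$\mathbb E\|Pu_t\|^2\le\mathbb E\|Pu_{t-1}\|^2-\frac r{B\sqrt N}\,\mathbb EH(2Bu_{t-1},r)+\frac kN .$$

Sum over $t$, using $\mathbb E\|Pu_0\|^2\le k$ and $\|Pu_N\|^2\ge0$. The result is

$$\mathbb EH(2Bu_\tau,r)\le\frac{2kB}{r\sqrt N}\le\frac12 .$$

Hence $v^-$ receives $-1$ with probability at least $1/4$.

Let $Q=I-P$. The signs depend on $u_0,g_1,\dots,g_N$ only through their images under $P$. The vectors $Qu_0,f_1Qg_1,\dots,f_NQg_N$ are therefore independent, each with law $\mathcal N(0,Q)$. Given $\tau$, it follows that $Qv^-\sim\mathcal N(0,\lambda^2Q)$ for some $\lambda\ge2B$. Since $Q$ has rank at least $n-k\ge n/2$,

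$$\Pr[\|v^-\|\le B\sqrt n]\le\Pr[\chi^2_{n-k}\le n/4]\le0.01 .$$

A mistake occurs with probability at least $0.24$. ∎

## C Omitted Proofs for the Sketches

### C.1 Proof of Lemma 3.11

At any point of the game, let $\Pi$ be the projection onto the orthogonal complement of the revealed vectors. The observer knows $G(I-\Pi)$. If the measurements so far used functions $\phi_i$ and returned $o_i=\phi_i(G)+\xi_i$, define

$$p(M)=\prod_iq_h\big(o_i-\phi_i(M)\big).$$

**The posterior.** Let $G'$ be a fresh sample from $\gamma_{\kappa,n}$. We claim that, given the observer's knowledge, $G\Pi$ has density proportional to $p(G(I-\Pi)+\cdot)$ with respect to the law of $G'\Pi$.

The claim holds at the start, and a measurement preserves it by Bayes' rule. For a reveal of $u$, put $\Pi'=\Pi-uu^\top$. The components $G'u$ and $G'\Pi'$ are independent. Conditioning on $Gu$ therefore fixes that column in $p$ and leaves the reference law of $G'\Pi'$ unchanged. This proves the claim.

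**One reveal.** Define the score

$$S=\nabla\log p(G)=\sum_i\psi(\xi_i)\nabla\phi_i(G),\qquad\psi=-q_h'/q_h .$$

Let $\mathcal K_j$ be the observer's knowledge just before the $j$-th reveal, and let $S_j$ be the score at that time.

Condition on $\mathcal K_j$ and also on $G\Pi'$. Then $Gu_j$ has density proportional to $p$ with respect to $\mathcal N(0,I/\kappa)$, and the gradient of its log-density is $S_ju_j$. The function $\sqrt p$ is Lipschitz, because it is a finite product of bounded Lipschitz functions.

Apply Fact A.3, and then remove the conditioning on $G\Pi'$ by convexity of relative entropy:

$$\mathrm{KL}\big(\mathrm{law}(Gu_j\mid\mathcal K_j)\,\|\,\mathcal N(0,I/\kappa)\big)\le\frac1{2\kappa}\mathbb E\big[\|S_ju_j\|^2\mid\mathcal K_j\big].$$

The earlier columns are determined by $\mathcal K_j$. By the chain rule and convexity,

$$\mathrm{KL}\big(\mathrm{law}[Gu_1,\dots,Gu_m]\,\|\,\gamma_{\kappa,m}\big)\le\frac1{2\kappa}\sum_j\mathbb E\|S_ju_j\|^2.\tag{3}$$

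**Summing over reveals.** Track $Z=\|S\Pi\|_F^2$, which starts at zero.

A measurement adds $\psi(\xi)\nabla\phi(G)$ to $S$. The variable $\psi(\xi)$ is independent of $G$ and of the past, and it has mean zero and variance $\pi^2/h^2$. So a measurement increases $Z$ by at most $\pi^2L^2/h^2$ in conditional expectation.

The $j$-th reveal leaves $S$ unchanged and decreases $Z$ by exactly $\|S_ju_j\|^2$. Since $Z\ge0$ at the end,

$$\sum_j\mathbb E\|S_ju_j\|^2\le\pi^2L^2T/h^2.$$

Substituting this into (3) proves the lemma. ∎

### C.2 Proof of Theorem 3.9

The logarithm of a norm is not Lipschitz near zero, so both remaining proofs use the truncation

$$\zeta(x)=\begin{cases}4x^2+1/16,&0\le x\le1/8,\\ x,&x>1/8.\end{cases}$$

It has three properties:

- $\zeta(x)\ge x$ for all $x\ge0$.
- If $\zeta(x)>1/8$, then $\zeta(x)=x$.
- The map $y\mapsto\log\zeta(\|y\|)$ is $C^1$, and its gradient has norm at most $8$.

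Recall that $h=\frac14\log(1+\varepsilon)\ge\varepsilon/8$. We may assume $kh^2\ge16$, since otherwise the bound is trivial for large $C$. Zero queries are answered exactly, and we ignore them.

An observer who knows the adversary's coins simulates the interaction. For a query $v$, she puts $u=v/\|v\|$ and measures

$$o=\log\zeta(\|Au\|)+\xi,$$

where $\xi$ is the noise of the real answer.

- If $|o|\le2h$, then $\zeta(\|Au\|)\ge e^{-3h}>1/8$. The real answer is therefore $e^{2h+o}\|v\|$, which is $(1+\varepsilon)$-correct. She passes it to the adversary and continues.
- If $|o|>2h$, she reveals $u$ and stops. In this case $|\log\zeta(\|Au\|)|>h$, which implies $|\log\|Au\||>h$.

If she has not stopped after $T$ queries, she reveals a fixed unit vector.

Let $y$ be the single revealed column. An incorrect answer implies $|\log\|y\||>h$, and hence $|\|y\|^2-1|\ge h$. Under $\gamma_{k,1}$ this event has probability at most $2e^{-kh^2/8}\le e^{-kh^2/16}$.

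Lemma 3.11 with $L=8$ bounds the divergence of $y$ by $32\pi^2T/(kh^2)$. By Fact A.4, the failure probability is at most

$$\frac{16}{kh^2}\left(\frac{32\pi^2T}{kh^2}+\log2\right)=O\!\left(\frac T{\varepsilon^4k^2}+\frac1{\varepsilon^2k}\right).\qquad∎$$

### C.3 Proof of Theorem 3.10

We may assume that $k$ exceeds a large constant. Note that $b\ge1$ and $b^2=\Theta(\Lambda)$. Put $m=\lfloor\kappa/16\rfloor$.

For a query $v$, write $R=e^\xi W(v)$, so that the answer is $4bR$. Call the query *bad* if

$$R\notin\big[\|v\|/(4b),\ 8b\|v\|\big].$$

We first bound the probability that some query is bad.

**Step 1: Simulation.** The observer knows the adversary's coins. Each reveal of a vector $u$ gives her both $A_0u$ and $A_1u$. Let $\Pi$ project onto the orthogonal complement of the revealed vectors. For a query $v$, put $d=\|\Pi v\|$.

If $d=0$, she already knows $W(v)$. She measures the zero function to learn $\xi$, and computes $R$.

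If $d>0$, she measures

$$o=\log\zeta\big(W(v)/d\big)+\xi .$$

There are two possibilities.

- If $o>\log(1/4)$, then $\zeta(W(v)/d)>1/8$, and so $R=de^o$.
- Otherwise we call the query a *surprise*, and she reveals $u=\Pi v/d$. She now knows $W(v)$, and therefore also $\xi$ and $R$.

At a surprise we have

$$\|A_0v\|/d\le\zeta\big(W(v)/d\big)=e^{o-\xi}\le1/2.\tag{4}$$

In every case she recovers the real answer and passes it to the adversary. She stops after the first bad query, after $m-1$ surprises, or after $T$ queries, whichever comes first.

If she stops at a bad query outside the revealed span, she reveals its normalized component orthogonal to that span. Finally, she reveals further vectors until there are exactly $m$. Let

$$Y_i=[A_iu_1,\dots,A_iu_m],\qquad i=0,1.$$

**Step 2: Information bounds.** Apply Lemma 3.11 to each block, treating the other block as side information. In a measurement, write

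$$A_iv/d=A_i(I-\Pi)v/d+A_i(\Pi v/d).$$

The first term is known, so it enters the measured function as a constant. The vector $\Pi v/d$ has unit length. The measured function is thus $C^1$, with gradient norm at most $8$ in $A_0$ and at most $8/b$ in $A_1$. Therefore

$$\mathrm{KL}(\mathrm{law}\,Y_0\,\|\,\gamma_{\kappa,m})\le\frac{CT}k,\qquad\mathrm{KL}(\mathrm{law}\,Y_1\,\|\,\gamma_{\kappa,m})\le\frac{CT}{kb^2}.\tag{5}$$

**Step 3: The three failures.** If the real interaction contains a bad query, then one of the following occurs in the simulation.

*(a) There are $m-1$ surprises.* At the $j$-th surprise, $A_0u_j$ differs from $A_0v/d$ by a combination of earlier columns. By (4), each of the first $m-1$ columns of $Y_0$ lies within distance $1/2$ of the span of its predecessors.

Under $\gamma_{\kappa,m}$, conditionally on the earlier columns, the $j$-th squared distance is distributed as $\chi^2_{\kappa-j+1}/\kappa$. Since $\kappa-j+1\ge15\kappa/16$, it is at most $1/4$ with probability at most $e^{-\kappa/20}$. The whole event thus has Gaussian probability at most $e^{-\kappa(m-1)/20}$. By (5) and Fact A.4, its real probability is $O(T/k^3+1/k^2)$.

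*(b) The observer stops at a query with $R<\|v\|/(4b)$.* Then $\|A_1v\|\le bW(v)\le2bR<\|v\|/2$. The vector $v$ lies in the final revealed span, so $\sigma_{\min}(Y_1)<1/2$.

By Fact A.5, this has Gaussian probability at most $e^{-\kappa/32}$. By (5) and Fact A.4, its real probability is $O(T/(k^2b^2)+1/k)$.

*(c) The observer stops at a query with $R>8b\|v\|$.* Then $W(v)>4b\|v\|$. Since $b\ge1$, one of $\|Y_0\|$ and $\|Y_1\|$ exceeds $4b/\sqrt2\ge5/4+b$.

For each block this has Gaussian probability at most $e^{-\kappa b^2/2}$. By (5) and Fact A.4, its real probability is $O(T/(k^2b^2)+1/k)$.

Adding the three bounds, a bad query occurs with probability

$$O\!\left(\frac T{k^2\min\{b^2,k\}}+\frac1k\right).$$

**Step 4: The approximation factor.** By Fact A.5, both blocks have spectral norm at most $3\sqrt{n/\kappa}$, except with probability $2e^{-n/2}=O(1/k)$. On this event, every query satisfies $R\le16\sqrt{n/k}\,\|v\|$.

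If in addition no query is bad, every answer satisfies

$$\|v\|\le4bR\le\min\big\{32b^2,\ 64b\sqrt{n/k}\big\}\,\|v\| .$$

By the choice of $b$, one of the two terms in the minimum equals $B$. All $T$ answers are therefore $B$-correct. ∎
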